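# The Critical Level-Crossing Rate for Time-Warped Gaussian Signals with Unknown Bandlimited Local Bandwidth

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many level crossings are needed to recover a time-warped stationary Gaussian signal together with its unknown local bandwidth. The input has a known spectral density, bounded above and below on $[-\omega,\omega]$ and zero elsewhere. The local bandwidth is bandlimited to $W$, is bounded away from zero and infinity, and has long-run mean at least $m$. The crossings of finitely many fixed levels are observed without noise. If the crossing rate at mean $m$ exceeds $(\omega m+W)/\pi$, the minimax mean squared errors per unit time for the signal and the local bandwidth tend to zero as the observation time grows. For a stationary local bandwidth independent of the input, the infinite record then determines both exactly. Below this rate both errors stay bounded away from zero.**

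## I. Introduction

A bandlimited signal read on a varying clock can be reconstructed from samples taken at its local Nyquist rate, provided that the clock is known [2], [3]. In practice its speed, the local bandwidth, is unknown. Level crossings adapt to this speed automatically, but the receiver must then extract both the signal and the clock from them.

Existing methods estimate the local bandwidth first, typically from crossing counts [1], [4]. Pawlak, Rzepka and Miśkowicz [1] study a kernel estimate of a bandlimited local bandwidth. They let the input bandwidth diverge, arguing that a longer record does not help at any given time. Experiments in [5] show that errors in the estimated bandwidth limit the reconstruction. Other theory assumes a densely observed path [6], an undeformed time axis [7], or finitely many parameters [8].

In this paper we keep all bandwidths fixed and show that recovery has a sharp threshold. Let the Gaussian input have bandwidth $\omega$, with spectral density bounded above and below on its band. Let the local bandwidth be bandlimited to $W$, bounded away from zero and infinity, and of long-run mean at least $m$. For noiseless crossings of fixed levels, the critical rate is
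$$\frac{\omega m}{\pi}+\frac W\pi .$$
Thus an unknown clock costs exactly its own Nyquist rate, and it need not vary slowly. A single level is always below the threshold, which confirms the reasoning of [1]. Two levels can be above it.

Dimension counts give thresholds of this kind for generic measurements [9], [10]. Here the sampler is fixed and the sampling times are produced by the signal, so no genericity is available. We instead study the rank per unit time of the linearized crossing equations. We use von Neumann dimension [12], and our modulation lemmas are in the spirit of the twisting in [13]. The iterated coverings in Lemmas 3 and 8 follow an idea of Jung [11]. Lemma 2 counts real zeros through complex ones as in [15], and Lemma 7 is a construction of Beurling–Malliavin type [14].

Section II defines the model, and Section III formulates the recovery problem. The theorems are stated in Section IV and proved in Sections V and VI. We write $PW_\omega$ for the $L^2$ functions with spectrum in $[-\omega,\omega]$. "Type $\omega$" means entire of exponential type at most $\omega$. The positive constants $c,C$ may change from line to line.

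## II. The Time Deformation Model

Let
$$X(t)=Z(\theta(t)),\qquad \theta(t)=\int_0^t\Omega(s)\,ds .\tag{1}$$
Here $Z$ is a real centered stationary Gaussian process of unit variance. Its spectral density is known, vanishes outside $[-\omega,\omega]$, and lies between two positive constants on this interval.

The paths of $Z$ are of type $\omega$ and grow more slowly than any power on $\mathbb R$. Its Cameron–Martin space consists of the real functions in $PW_\omega$, with an equivalent norm. The samples $Z(j\pi/\omega)$ have covariance at least $cI$.

Fix $W>0$, $0<a<m<b$ and $c_*>0$. The class $\mathcal W$ consists of all $\Omega$ of type $W$ such that
$$a\le\Omega\le b\ \text{ on }\mathbb R,\qquad \int_I\Omega\ge m|I|-c_*\ \text{ for every interval } I.\tag{2}$$
It is translation invariant and compact under locally uniform convergence.

We often use the following consequence of Jensen's formula [16].

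**(U)** A function of type $\tau$, with polynomial growth on $\mathbb R$ and real zeros of density greater than $\tau/\pi$, vanishes identically.

## III. Recovering Local Bandwidth from Level Crossings

### A. The Record and the Risk

Fix levels $u_1<\dots<u_r$, and let $\Lambda$ be the set of real points at which $Z$ takes one of these values. The *record* consists of the pairs $(t,X(t))$ with $\theta(t)\in\Lambda$. By the Rice formula and ergodicity, $\Lambda$ has density
$$\alpha=\frac\gamma\pi\sum_{j=1}^re^{-u_j^2/2},\qquad\gamma^2=\mathbb EZ'(0)^2 .\tag{3}$$
The record therefore has intensity $\alpha\Omega(t)$.

We need three more standard facts [17]. The crossings are almost surely simple. For $h\ge0$,
$$\mathbb E\sum_{s\in\Lambda\cap[0,1]}h(Z'(s))\le C\,\mathbb E\big[|Z'(0)|h(Z'(0))\big].\tag{4}$$
Finally, by the Rice formula for factorial moments, the $n$-tuples of distinct points of $\Lambda$ almost surely avoid any given Lebesgue null set.

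For $Y=\Omega$ or $Y=X$, define
$$R_T^Y=\inf_{\widehat Y}\sup_{\Omega\in\mathcal W}\frac1T\,\mathbb E\int_0^T(\widehat Y(t)-Y(t))^2dt,\tag{5}$$
where $\widehat Y$ uses the record on $[0,T]$.

### B. Stationary Local Bandwidths

A *stationary prior* is a translation invariant law on $\mathcal W$, with $\Omega$ drawn independently of $Z$.

**Lemma 1.** For $Y=\Omega$ or $Y=X$, the following are equivalent:

1. $R^Y_T\to0$;
2. $\liminf R_T^Y=0$;
3. under every stationary prior, $Y$ is almost surely a measurable function of the record on $\mathbb R$.

*Proof.* Under a stationary prior, the mean conditional variance of $Y(t)$ given the record does not depend on $t$ and is at most $R_T^Y$. So 2 implies 3.

Assume 3. Consider rules $\delta$ that are bounded continuous functions of finitely many sums $\sum\phi(t,X(t))$ over the record, with $\phi$ continuous and compactly supported. They form a vector space that is dense in $L^2$ for every law of the record. The risk $\mathsf r(\delta,\Omega)=\mathbb E(\delta-Y(0))^2$ is convex in $\delta$ and continuous in $\Omega$. Stationary priors $\varpi$ form a compact convex set, so the minimax theorem [18] gives
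$$\inf_\delta\max_\varpi\int \mathsf r\,d\varpi=\max_\varpi\inf_\delta\int \mathsf r\,d\varpi=0 .$$

Slide a rule $\delta$ along the record. Its risk in (5) is $T^{-1}\int_0^T\mathsf r(\delta,\Omega(t+\cdot))dt+O(1/T)$. Every limit of empirical laws of translates is stationary, even when $\Omega$ depends on $T$. Hence $\limsup R_T^Y\le\max_\varpi\int \mathsf r\,d\varpi$, which proves 1. ∎

### C. Fluctuations of the Counting Process

Fix a smooth even $\chi_1$ between the indicators of $[-\frac12,\frac12]$ and $[-1,1]$, and put $\chi(y)=\chi_1(y/Y)$ for a number $Y>0$. For $F=Z-u$ or $F=Z'$, let $n(\ell)$ be the sum of $\chi(\operatorname{Im}\zeta)$ over the complex zeros of $F$ with $0<\operatorname{Re}\zeta\le\ell$.

**Lemma 2.** There is a constant $d_Y$ such that $\|n(\ell)-d_Y\ell\|_{L^q}\le C_{q,Y}\sqrt\ell$ for all $q<\infty$ and $\ell\ge1$. For $F=Z-u$, $d_Y$ tends to the Rice rate as $Y\to0$. For $F=Z'$, $d_Y\to\omega/\pi$ as $Y\to\infty$.

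*Proof.* The zero measure is $\Delta\log|F|/2\pi$. So for smooth compactly supported $\Phi$,
$$\sum_\zeta\Phi(\operatorname{Re}\zeta)\chi(\operatorname{Im}\zeta)=\int\Phi H+\int\Phi''H_0,\qquad H(x)=\frac1{2\pi}\int\log|F(x+iy)|\chi''(y)dy,$$
where $H_0$ is defined with $\chi$ in place of $\chi''$. The variables $|\log|F(x+iy)||$ have a finite exponential moment, uniformly for $|y|\le Y$. Put $d_Y=\mathbb EH(0)$. Sandwiching an indicator between two functions $\Phi$ reduces the first claim to $\|\int_0^\ell(H-d_Y)\|_{L^q}\le C\sqrt\ell$.

By [19], if the joint covariance of centered Gaussian vectors $V_j$ is at most $p$ times its block diagonal part, then $\mathbb E\prod h_j(V_j)\le\prod\|h_j(V_j)\|_{L^p}$ for $h_j\ge0$. Since the spectral density is bounded, this applies to the centered real and imaginary parts of $F(x+j+iy)$, $j\in\mathbb Z$, with one $p$ for all $Y/2\le|y|\le Y$. A centered sum $\Sigma$ of $\ell$ such logarithms therefore satisfies $\mathbb Ee^{\tau\Sigma}\le e^{C\tau^2\ell}$ for small $|\tau|$. Take $\tau=\pm c/\sqrt\ell$, and integrate the resulting moment bounds in $x$ and $y$.

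Since $d_Y=\mathbb En(1)$, the first limit follows by dominated convergence. The second follows from $\mathbb E\log|Z'(iy)|=\omega|y|+O(\log(2+|y|))$. ∎

## IV. The Critical Crossing Rate

Both theorems assume the model of Section II.

**Theorem 1.** If $\alpha m>(\omega m+W)/\pi$, then $R_T^\Omega\to0$ and $R_T^X\to0$. Under every stationary prior, the record on $\mathbb R$ determines $\Omega$ and $X$ almost surely.

**Theorem 2.** If $\alpha m<(\omega m+W)/\pi$, then $\liminf R_T^\Omega>0$ and $\liminf R_T^X>0$.

**Example 1.** With one level, $\pi\alpha\le\gamma<\omega$, so Theorem 2 applies for every $W>0$. For the flat spectrum, $\gamma=\omega/\sqrt3$. With two levels $\pm u$, where $0<u^2<\log(4/3)$, the transition then occurs at
$$W=\omega m\Big(\tfrac2{\sqrt3}e^{-u^2/2}-1\Big).$$

## V. Recovery Above the Critical Rate

### A. Two Explanations of One Record

Fix a stationary prior. Given the record, draw $(Z_0,\Omega_0)$ and $(Z_1,\Omega_1)$ independently from the posterior. Each pair has the original law. The joint law is invariant under the time shifts
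$$(Z_j,\Omega_j)\mapsto(Z_j(\theta_j(t)+\cdot),\Omega_j(t+\cdot)).$$
It suffices to prove $\Omega_0=\Omega_1$ almost surely. Indeed, (U) then gives $Z_0=Z_1$, so the posterior is a point mass and Lemma 1 applies.

Except in Lemma 3, we work on one ergodic component. Let $\Gamma=\{t_k\}$ be the common crossing times. Their density shows that $\Omega_0$ and $\Omega_1$ have the same time average $\mu\ge m$. Put
$$\rho=\alpha\mu,\qquad\sigma=\omega\mu/\pi,\qquad w=W/\pi .$$
Then $\Gamma$ has density $\rho$, and the hypothesis gives $\rho>\sigma+w$.

We introduce a third clock $\theta_2(t)=\mu t$, and set
$$\omega_0=\omega_1=\omega,\qquad \omega_2=W/\mu,\qquad p_j(t)=\theta_j(t)-\mu t=o(t).$$

### B. Rank per Unit Time

A set, sequence, subspace or operator on $\Gamma$ is *equivariant* if it depends measurably on the sample point and is translated with it. An equivariant $A\subset\Gamma$ has a density $|A|$, which is positive unless $A$ is empty.

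On uniformly bounded equivariant operators on $\ell^2(\Gamma)$,
$$\operatorname{Tr}H=\mathbb E\sum_{t_k\in[0,1)}H_{kk}$$
is a faithful finite normal trace [20]. The dimension of a closed equivariant subspace is the trace of its projection. It obeys the usual rules of linear algebra, including rank–nullity, and is continuous along increasing unions [12, Ch. 1]. We sometimes attach random marks to $\Gamma$ and pass again to ergodic components. This does not change $\rho,\sigma,w$.

Let $N_k$ count the points of $\Gamma$ within distance 1 of $t_k$. For equivariant weights with $|a_{jk}|\le1/N_k$, define
$$G_jf=\big(a_{jk}f(\theta_j(t_k))\big)_k,\quad f\in PW_{\omega_j},\qquad J=[G_0,G_1,G_2].$$
These operators are uniformly bounded by the Plancherel–Pólya inequality. Let $\operatorname{rk}J$ be the dimension of the closed range, and let $J_L$ consist of the rows with $t_k\in[0,L]$. We record four properties.

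**(R1)** We have $\operatorname{rk}J=\sup_{\epsilon>0}\operatorname{Tr}JJ^*(\epsilon+JJ^*)^{-1}$. The diagonal entries on the right are continuous under pointwise convergence of the weights.

**(R2)** Let $Q$ project onto $\ker J$, and let $\Pi_L$ restrict the $j$th component to $[0,\theta_j(L)]$. Then
$$\mathbb E\|\Pi_LQ\|_{HS}^2=(2\sigma+w-\operatorname{rk}J)L .$$
To see this, let $V$ be the partial isometry in the polar decomposition of $J$. Split both sides into unit time cells. Stationarity gives $\mathbb E\|\mathbf 1_{[0,1)}V\|_{HS}^2=\mathbb E\|\Pi_1V^*\|^2_{HS}$, and $\mathbb E\|\Pi_1\|_{HS}^2=2\sigma+w$.

The same argument applies to fewer blocks or to sub-bands. So a rank never exceeds the Nyquist rate of the domain, and equals it for an injective operator.

**(R3)** If the weights are nonzero, then $\operatorname{rk}(\mathbf 1_AG_j)=\min(\omega_j\mu/\pi,|A|)$. For $|A|>\omega_j\mu/\pi$, the operator is injective by (U). Otherwise, enlarge $A$ at random to a density just above $\omega_j\mu/\pi$. Deleting the added rows lowers the rank by at most their density.

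**(R4)** Almost surely, $J_L$ has at least $(\operatorname{rk}J-o(1))L$ singular values above $L^{-1/2}$. Indeed, $JJ^*\ge\epsilon P$ for spectral projections $P$ with $\operatorname{Tr}P$ arbitrarily close to $\operatorname{rk}J$. The compression of $P$ to $[0,L]$ has size $O(L)$, eigenvalues in $[0,1]$, and trace $(\operatorname{Tr}P+o(1))L$.

### C. The Linearized Crossing Equations

Let $J^\circ$ be the operator with weights
$$a_{0k}=\frac{e_k}{X_0'(t_k)},\quad a_{1k}=-\frac{e_k}{X_1'(t_k)},\quad a_{2k}=-\frac{e_k}{\Omega_1(t_k)},\tag{6}$$
where $e_k=\min(1,a,|X_0'(t_k)|,|X_1'(t_k)|)/N_k$.

**Lemma 3.** On almost every ergodic component, $\operatorname{rk}J^\circ\le\sigma+w$.

*Proof.* Work under the full joint law and condition on $\Omega_0$. This fixes $\mu$ and leaves $Z_0$ Gaussian. Fix a small $\delta>0$, take $\eta$ much smaller, and put $\ell=(\mu+\eta)L$.

A function of type $\tau$ and polynomial growth has a sampling series with step $\pi/(\tau+\eta)$ and a Schwartz kernel. Let $x\in\mathbb R^n$ list these samples of $Z_0,Z_1$ in $[-\eta L,\ell+\eta L]$ and of $\theta_1$ in $[-\eta L,L+\eta L]$. Then $n\le(2\sigma+w+C\eta)L$.

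A *configuration* is a deterministic triple $(Z_0,Z_1,\Omega_1)$ with a list of at most $2\alpha bL$ times $t_k\in[0,L]$, subject to three conditions.

- Each $Z_j$ is real, of type $\omega$, and bounded by $L+|s|$ on $\mathbb R$. Also $\Omega_1\in\mathcal W$ and $\theta_j(L)\le\ell$.
- At each $t_k$, both $X_j$ equal the same level, and $|X_j'(t_k)|\ge1/L$.
- The matrix $D$ below has at least $(\sigma+w+\delta)L$ singular values above $1/L$.

Here $D$ is defined by
$$(Dv)_k=\frac{f_0(\theta_0(t_k))}{X_0'(t_k)}-\frac{f_1(\theta_1(t_k))}{X_1'(t_k)}-\frac{g(t_k)}{\Omega_1(t_k)},$$
where $f_0,f_1,g$ are the finite sampling series with coefficients $v$. On $[0,\ell]$ and $[0,L]$ respectively, the omitted terms of the series and their derivatives are smaller than every power of $1/L$.

Divide the configurations into $L^{CL}$ pieces, in each of which the level sequence is fixed and the times and $x$ vary by at most $L^{-20}$. Take two configurations in one piece with $|\tilde x-x|\le\epsilon$, where $L^{-\beta}\le\epsilon\le L^{-20}$ and $\beta$ is fixed. With $\Delta_k=\tilde t_k-t_k$, Taylor's formula gives
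$$0=X_j'(t_k)\Delta_k+(\tilde X_j-X_j)(t_k)+O(L\Delta_k^2+L\epsilon|\Delta_k|).$$
The case $j=0$ shows that $\Delta_k=O(L\epsilon)$. For $v=\tilde x-x$ we also have
$$\tilde X_1-X_1=f_1\circ\theta_1+g\,Z_1'\circ\theta_1+O(L\epsilon^2).$$
Eliminating $\Delta_k$ gives $|Dv|\le L^5\epsilon^2$. So $v$ lies within $\epsilon^{3/2}/4$ of a subspace, depending only on the first configuration, of dimension at most $q=(\sigma-\delta/2)L$.

A piece of diameter $\epsilon$ in $x$ therefore splits into at most $(12\epsilon^{-1/2})^q$ pieces of diameter $\epsilon^{3/2}$. After $j$ steps the diameter is $L^{-\beta}$, with $\beta=20(3/2)^j$, and there are at most $L^{CL}12^{jq}L^{\beta q}$ pieces.

Each final piece fixes at least $\sigma L$ Nyquist samples of $Z_0$ to within $O(L^{-\beta})$. This has probability at most $(CL^{-\beta})^{\sigma L}$. For a large fixed $j$, the probability that $Z_0$ occurs in any configuration thus tends to zero.

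On the other hand, the true triple and its crossing times satisfy the first two conditions with probability tending to one. For the derivatives, this follows from (4). Up to a negligible error, $J_L^\circ$ is the product of $\operatorname{diag}(e_k)$, $D$, and a bounded sampling operator. So by (R4), the third condition eventually holds on every component with $\operatorname{rk}J^\circ>\sigma+w+\delta$. These components must have probability zero. ∎

### D. Modulation and Rank

Put $J(\kappa)=[e^{i\kappa p_j}G_j]_{j=0,1,2}$, where $p_j$ is evaluated on $\Gamma$. For real $\kappa$, a time shift changes each block only by a constant phase, so (R1)–(R4) still apply.

**Lemma 4.** For any weights and every real $\kappa$, $\operatorname{rk}J(\kappa)\le\operatorname{rk}J$.

*Proof. Step 1.* Multiplying the rows by $e^{i\kappa\mu t_k}$ preserves the rank. It turns $e^{i\kappa p_j}G_jf$ into $G_j(e^{i\kappa\cdot}f)$ whenever $f\in PW_{\omega_j-|\kappa|}$. By (R2), for small $\kappa$,
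$$\operatorname{rk}J(\kappa)\le\operatorname{rk}J+3|\kappa|\mu/\pi.\tag{7}$$

*Step 2.* Fix $\eta>0$. Consider the triples whose $j$th component vanishes on the grid of step $\pi/(\omega_j+\eta)$ in $[-\eta L,\theta_j(L)+\eta L]$. Let $P$ project onto their orthogonal complement. Its rank is $O(L)$, with mean at most $(2\sigma+w+C\eta)L$.

Unit vectors in $\ker P$ are bounded by $e^{-cL}$ on the intervals $[0,\theta_j(L)]$. This follows from the sampling series with the extra factor $\big(\frac{\sin(\eta s/l)}{\eta s/l}\big)^l$, where $l=\lfloor\eta^2L/e\rfloor$ [21].

Let $Q$ project onto $\ker J(\kappa)$. The last bound gives $\operatorname{tr}PQP\ge\|\Pi_LQ\|_{HS}^2-o(1)$. Hence at least $\|\Pi_LQ\|_{HS}^2-C$ eigenvalues of $PQP$ exceed $1/L$. A unit vector in the span of their eigenvectors has the form $Py$, with $y\in\ker J(\kappa)$ and $\|y\|\le\sqrt L$. Its image
$$J_L(\kappa)Py=-J_L(\kappa)(1-P)y$$
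is exponentially small. So is $J_L(\kappa)$ on $\ker P$. By (R2), the number $N$ of singular values of $J_L(\kappa)$ above $e^{-cL/2}$ satisfies
$$\mathbb EN\le(\operatorname{rk}J(\kappa)+C\eta)L\tag{8}$$
for large $L$, uniformly in real $\kappa$.

*Step 3.* Fix $\nu>\operatorname{rk}J$. For complex $z$, define the subharmonic function
$$u_L(z)=\mathbb E\max\big(L^{-2}\log\|\wedge^{\lceil\nu L\rceil}J_L(z)\|,\,-1\big).$$
The norm is the product of the $\lceil\nu L\rceil$ largest singular values. Since $\max_{[0,L]}|p_j|/L\to0$ boundedly, we have $u_L(z)\le o(1)(1+|z|)$.

Take $\eta$ small, and let $\kappa$ lie in a small real interval about zero. By (7), (8) and Markov's inequality, $N\le(\nu-\eta)L$ with probability bounded below. Hence $u_L\le-c$ on that interval. The two-constants theorem [22], applied in a large disc slit along the interval, gives $\limsup u_L(\kappa)<0$ for every real $\kappa$.

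If $\operatorname{rk}J(\kappa)>\nu$, then (R4) gives $\liminf u_L(\kappa)\ge0$. This is impossible, so $\operatorname{rk}J(\kappa)\le\nu$. ∎

**Lemma 5.** Let $\vartheta_0,\vartheta_1,\vartheta_2$ be equivariant real sequences, and let $A_j$ be the set where $\vartheta_j=\max_l\vartheta_l$. For almost every real $\kappa$,
$$\operatorname{rk}[e^{i\kappa\vartheta_j}G_j]_j\ge\operatorname{rk}[\mathbf 1_{A_j}G_j]_j .$$

*Proof.* After deleting rows of arbitrarily small density, we may assume that the sequences are bounded. Then $K(z)=[e^{iz\vartheta_j}G_j]_j$ is entire. For $H=\epsilon+KK^*$,
$$\partial\bar\partial\operatorname{Tr}\log H=\operatorname{Tr}\,H^{-1}K'(1-K^*H^{-1}K)K'^*\ge0 .$$
So the functions $\operatorname{Tr}\log(H/\epsilon)/\log(1/\epsilon)$ are subharmonic. As $\epsilon\to0$, they are locally uniformly bounded and converge to $\operatorname{rk}K(z)$.

By the Brelot–Cartan theorem [22, Thm. 3.4.3], the upper regularization of this limit is subharmonic and equals the limit outside a polar set. It is bounded by $\rho$, hence constant. Polar subsets of $\mathbb R$ are null, so $\operatorname{rk}K(\kappa)=\sup_z\operatorname{rk}K(z)$ for almost every real $\kappa$.

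Finally, rescaling rows gives $\operatorname{rk}K(-iy)=\operatorname{rk}[e^{y(\vartheta_j-\max_l\vartheta_l)}G_j]_j$. Let $y\to\infty$ and use (R1). ∎

**Lemma 6.** Suppose that $\Omega_0\ne\Omega_1$ and the weights are nonzero. If $B\subset\Gamma$ is equivariant and $|B|>\sigma$, then $\operatorname{rk}(\mathbf 1_B[G_0,G_1])>\sigma$.

*Proof.* Otherwise, by (R3), both blocks have the same closed range $U$. Put $d=\theta_1-\theta_0$. Lemma 4 gives $e^{i\kappa d}U=U$ for all real $\kappa$. So the projection onto $U$ has no entries between points at which $d$ differs.

Suppose that $d$ is not constant on $B$. Toss a fair coin for each of its level sets in $B$, and let $A$ be the union of those showing heads. With positive probability, both $A$ and $B\setminus A$ are nonempty. On such a component, $U$ splits along $A$, and (R3) gives the contradiction
$$\sigma=\min(\sigma,|A|)+\min(\sigma,|B\setminus A|)>\sigma .$$

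So $d$ equals a constant $d_0$ on $B$, and (U) gives $Z_1(\cdot+d_0)=Z_0$. Now $\theta_0$ and $\theta_1-d_0$ are increasing bijections from $\Gamma$ onto the crossing set of $Z_0$. They agree at one point, hence on all of $\Gamma$. Since $\rho>w$, (U) gives $d\equiv d_0$, contrary to $\Omega_0\neq\Omega_1$. ∎

### E. Proof of Theorem 1

Suppose that $\Omega_0\neq\Omega_1$ on the component, and use the weights (6). Lemmas 3 and 4 give
$$\operatorname{rk}J^\circ(\kappa)\le\sigma+w\quad\text{for all real }\kappa.\tag{9}$$

If $\Omega_j$ is not constant, the numbers $p_j(t_k)$ are almost surely linearly independent over $\mathbb Q$. Indeed, given $\Omega_j$, the function $p_j\circ\theta_j^{-1}$ is analytic and nonconstant. An integer relation would therefore place a tuple of crossings of $Z_j$ in a fixed null set.

The two local bandwidths have the same mean, so they are not both constant.

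*Case 1: one is constant.* By symmetry, let $\Omega_1\equiv\mu$. Then $[G_1,G_2](f,g)$ consists of weighted samples of $f+Z_1'g$. If they vanish, (U) gives $f=-Z_1'g$. The spectrum of $Z_1'$ almost surely reaches both $\pm\omega$, so the Titchmarsh convolution theorem forces $g=0$.

The closed range $U$ of $[G_1,G_2]$ thus has dimension $\sigma+w$. By (9), it contains $e^{i\kappa p_0}G_0f$ for all $\kappa$ and $f$. The frequencies $p_0(t_k)$ are distinct, so only zero is orthogonal to all these vectors. Hence $\sigma+w=\dim U=\rho$, a contradiction.

*Case 2: neither is constant.* We first replace the $p_j$, which may drift without bound, by equivariant sequences.

Let $\mathcal R$ consist of the finitely supported integer vectors $(n_{0k},n_{1k})_k$ with
$$\sum_kn_{0k}=\sum_kn_{1k}=0,\qquad\sum_{j,k}n_{jk}p_j(t_k)=0 .$$
This set is equivariant. Let $\mathcal G$ be its annihilator in $(\mathbb T^\Gamma)^2$, and draw $(g_0,g_1)$ from Haar measure on $\mathcal G$.

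Take $\kappa$ uniform on $[0,K]$ and independent uniform phases $c_0,c_1$. Comparing characters shows that $(e^{i\kappa p_j+ic_j})_{j=0,1}$ converges in law to $(g_0,g_1)$ as $K\to\infty$. By (9) and (R1), the rank of $[g_0G_0,g_1G_1,G_2]$, averaged over the new ergodic components, is at most $\sigma+w$.

Independently, draw a centered Gaussian field $(\vartheta_0,\vartheta_1)$ whose covariance is the projection onto $\mathcal R^\perp$ in real $\ell^2(\Gamma)^2$. Then $(e^{i\kappa\vartheta_0},e^{i\kappa\vartheta_1})\in\mathcal G$. By invariance of Haar measure, for every real $\kappa$,
$$\text{the averaged rank of }[e^{i\kappa\vartheta_0}g_0G_0,\ e^{i\kappa\vartheta_1}g_1G_1,\ G_2]\text{ is at most }\sigma+w.\tag{10}$$

We claim that each $\vartheta_j$ takes every value only finitely often. We use an amenability argument as in [23]. Let $V$ be the real span of $\mathcal R$, and let $\mathsf p$ project onto either factor. Rational independence makes $\mathsf p$ injective on $V$. Let $V^n$ be spanned by the relations whose support has diameter at most $n$, and $V^n_I$ by those among them supported in $I$. Then
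$$L\dim\overline{V^n}\le\mathbb E\dim_{\mathbb R}V^n_{[-n,L+n]}=\mathbb E\dim_{\mathbb R}\mathsf pV^n_{[-n,L+n]}\le(L+2n)\dim\overline{\mathsf pV}.$$
The first inequality bounds the trace of a compressed projection by its rank. The last bounds the dimension of a subspace supported in an interval by the trace over that interval.

Let $L\to\infty$ and then $n\to\infty$. Rank–nullity shows that $\mathsf p$ is injective on $\overline V$. So $\overline V$ contains no coordinate vector, and every $\vartheta_{jk}$ has positive variance. Each row of the covariance is square summable, so only finitely many $\vartheta_{jl}$ can coincide with a given $\vartheta_{jk}$. This proves the claim.

Now pass to an ergodic component of the marked system. For $y\in\mathbb R$, the claim lets us choose $y'$ so that
$$B_y=\{\max(\vartheta_0,\vartheta_1+y)>y'\}$$
has density $\rho-w>\sigma$. This set depends continuously on $y$, as measured by the density of symmetric differences.

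Say that $y$ has type 0 if $\vartheta_0>\vartheta_1+y$ throughout $B_y$, and type 1 if the reverse strict inequality holds throughout. Large positive $y$ do not have type 0, and large negative $y$ do not have type 1. If every $y$ had a type, the two types would have a common boundary point. There $\vartheta_0=\vartheta_1+y$ on $B_y$, which is neither type. So we can fix $y$ of neither type.

Apply Lemma 5 to $(\vartheta_0,\vartheta_1+y,y')$, absorbing $g_0,g_1$ into the weights. The added constants do not change the rank in (10). The set $A_2=\Gamma\setminus B_y$ contributes rank $w$, by (R3). The sets $A_0,A_1$ are nonempty and have union $B_y$.

If both equal $B_y$, they contribute more than $\sigma$ by Lemma 6. Otherwise, say $A_0\ne B_y$. By block triangularity and (R3), they contribute at least
$$\min(\sigma,|A_0|)+\min(\sigma,|B_y\setminus A_0|)>\sigma .$$

So on almost every component the rank in (10) exceeds $\sigma+w$ for almost every $\kappa$. By Fubini's theorem this contradicts (10). ∎

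## VI. Impossibility Below the Critical Rate

Rescale time so that $m=1$. Choose $0<W_1<W_2<W_3<W_4<W$ with $\pi\alpha<\omega+W_1$.

### A. Moving a Single Crossing

**Lemma 7.** Almost surely, for each $s\in\Lambda$ there are real $f_s\in PW_\omega$ and $g_s\in PW_{W_2}$ such that $f_s+Z'g_s$ equals 1 at $s$ and 0 elsewhere on $\Lambda$. Moreover, $\|f_s\|+\|g_s\|\le e^{K_s}$, where $K_s\ge0$ and $\mathbb E\sum_{s\in\Lambda\cap[j,j+1)}K_s\le C$ for all integers $j$.

*Proof. Step 1: balancing zeros and poles.* Let $\mathcal P$ be the zeros of $Z'$ in $|\operatorname{Im}z|\le Y$. Let $\Xi$ be a distribution function of
$$\sum_{s\in\Lambda}\delta_s-\sum_{\zeta\in\mathcal P}\delta_{\operatorname{Re}\zeta}-\frac{W_1}\pi dx .$$
For a large fixed $Y\geq1$, Lemma 2 gives $\|(\Xi(x)-\Xi(x-\ell)+c\ell)_+\|_{L^q}\le C_q\sqrt\ell$ for all $q$ and $\ell\ge1$.

Put $\iota(x)=-\inf_{x'\le x}\Xi(x')$. A union bound shows that the stationary process $\Xi+\iota$ has all moments, as do its suprema over unit intervals. Let $\Lambda'$ contain a point $x+i$ for each unit jump of $\lfloor\iota\rfloor$ at $x$, and put $n=\Xi+\lfloor\iota\rfloor$. The increments of $\iota$ are bounded by the negative variation of $\Xi$.

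Fix $s\in\Lambda\cap[j,j+1)$, and write $z=x+iy$ and $\langle z\rangle=1+|z-s|$. By these moment bounds and the Phragmén–Lindelöf principle, there is $R=R_j\ge1$, with all moments bounded uniformly in $j$, such that
$$|n(x)|+\#\{\zeta\in\Lambda\cup\Lambda'\cup\mathcal P:|\operatorname{Re}\zeta-x|\le1\}\le R\langle x\rangle^{1/8},\qquad|Z'(z)|\le R\langle z\rangle^{1/8}e^{\omega|y|}.$$

*Step 2: a meromorphic product.* Let $Q$ have zeros $\Lambda\cup\Lambda'$ and poles $\mathcal P$, with $Q'/Q=\sum\pm(z-\zeta)^{-1}$ summed symmetrically. It is a quotient of entire functions of finite order. Replacing each $\zeta$ by its real part and integrating by parts against $n$ proves convergence, and gives
$$|Q'(z)/Q(z)+iW_1\operatorname{sgn}y|\le CR\langle z\rangle^{1/8}/|y|,\qquad|y|\ge2Y .$$
Integrate from $s\pm2iY$ vertically to height $\pm(2Y+|z-s|)$, then horizontally, then vertically to $z$. This yields
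$$\log|Q(z)/Q(s\pm2iY)|\le W_1|y|+CR\langle z\rangle^{1/4}.$$

In the product for $|Q(s\pm2iY)/Q'(s)|$, a distant point contributes $1+O(|\operatorname{Re}\zeta-s|^{-2})$. Nearby poles and points of $\Lambda'$ contribute at most $C$ each. Hence
$$\log\Big|\frac{Q(s\pm2iY)}{Q'(s)}\Big|\le CR+\sum_{s'\in\Lambda\setminus\{s\}}\log^+\frac1{|s-s'|}\le CR+\log^+\frac1{|Z'(s)|}.$$
The last step applies Jensen's formula in the unit disc about $s$ to each $Z-u_l$, after dividing out the zero at $s$.

Choose an entire $\psi$ with $\psi(0)=1$ and $|\psi(z)|\le C\exp((W_2-W_1)|y|-|z|^{1/2})$, for example the Fourier transform of a suitable Gevrey bump. Put
$$Q_s(z)=\frac{\psi(z-s)Q(z)}{(z-s)Q'(s)Z'(s)} .$$
For $|y|\ge2Y$, we have $|Q_s(z)|\le A\langle z\rangle^{-2}e^{W_2|y|}$, where $\log A=CR^2+2\log^+(1/|Z'(s)|)$.

*Step 3: splitting.* Define
$$g(z)=\frac1{2\pi i}\int\frac{Q_s(\zeta)}{\zeta-z}\,d\zeta,$$
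integrating over the boundary of any strip $|\operatorname{Im}\zeta|<h$ that contains $z$, with $h\ge2Y$. This defines an entire function. Moving the contour gives $g=O(A/\langle z\rangle)$ for $|y|\le3Y$, and $g-Q_s=O(A/\langle z\rangle)$ for $|y|\ge3Y$. So $g\in PW_{W_2}$ and $\|g\|\le CA$.

The function $f=Z'(Q_s-g)$ is entire of finite order. For $|y|\ge3Y$ it is bounded by $CAR\langle z\rangle^{-7/8}e^{\omega|y|}$. Phragmén–Lindelöf in the remaining strip gives $f\in PW_\omega$ and $\|f\|\le CAR$.

Finally, $f+Z'g=Z'Q_s$ has the required values. Take real parts on $\mathbb R$. The bound on the sum of $K_s=\log(CAR)$ follows from the moments of $R$ and from (4). ∎

### B. Counting Nondegenerate Solutions

**Lemma 8.** Let $K,T\ge1$ and $M\le KT$, and let $\mathcal X$ lie in the Euclidean ball of radius $K\sqrt T$ in $\mathbb R^M$. Suppose that each $x\in\mathcal X$ has an invertible matrix $A_x$, with singular values $\varsigma_l$, such that
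$$\sum_l\log^+(1/\varsigma_l)\le KT,\qquad|A_x(x'-x)|\le K\sqrt T\,\|x'-x\|_\infty^2\quad\text{for all }x'\in\mathcal X.$$
Then $\#\mathcal X\le e^{CT}$, where $C$ depends only on $K$.

*Proof.* A ball of radius $\varrho\sqrt T$ is covered by $\exp(C(\varrho+\sqrt\varrho)T)$ unit cubes. Indeed, rounding about its center produces integer vectors of squared length at most $4\varrho^2T$. Their number is at most $e^{4\varrho T}(\sum_{l\in\mathbb Z}e^{-l^2/\varrho})^M$.

Put $\epsilon_0=\frac12$ and $\epsilon_{j+1}=\epsilon_j^{5/4}$. Split $\mathcal X$ into $e^{CT}$ pieces of $\ell^\infty$ diameter at most $\epsilon_0$. Let $k_j(x)$ count the singular values of $A_x$ below $\epsilon_j^{1/2}$.

In a piece of diameter $\epsilon_j$, choose $x$ minimizing $k_j$. The piece lies within Euclidean distance $K\epsilon_j^{3/2}\sqrt T$ of a $k_j(x)$-dimensional ball of radius $K\epsilon_j\sqrt T$. It therefore splits into at most
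$$(3\epsilon_j^{-1/2})^{k_j(x)}\exp(C\epsilon_j^{1/8}T)$$
pieces of diameter $\epsilon_{j+1}$. By minimality, this bound also holds with $x$ replaced by any point of the piece.

For each fixed $x$, summing geometric series gives
$$\sum_jk_j(x)\log(3\epsilon_j^{-1/2})\le C\sum_l\log^+(1/\varsigma_l)\le CT.$$
So the product of the branching numbers along every path is at most $e^{CT}$. Every generation then has at most $e^{CT}$ pieces, and their diameters tend to zero. ∎

### C. Proof of Theorem 2

*Step 1: the prior.* Put $h=\pi/W$. Choose a real Schwartz function $\varphi$ with spectrum in $[-W_4,W_4]$ and $\widehat\varphi=h$ on $[-W_3,W_3]$. Choose a real Schwartz function $\phi$ with spectrum in $W_4<|\xi|<W$ such that the translates $\phi'(\cdot-jH)$ are orthonormal. For large $H$, one obtains $\widehat{\phi'}$ by dividing a smooth even bump by the square root of the periodization of its square.

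Put $\phi_j=\phi(\cdot-T/3-jH)$ and $n=\lfloor T/(3H)\rfloor$. Let $N=\lceil C_1T\rceil$, with $C_1$ chosen below. Define
$$\theta(t)=t+\lambda p(t),\qquad p=\sum_{|j|\le N}\eta_j\varphi(\cdot-jh)+\sum_{j=1}^n\beta_j\phi_j .$$
The $\eta_j,\beta_j$ are uniform on $[-1,1]$, $\lambda$ is uniform on $[\lambda_0/4,\lambda_0/2]$, and all are independent.

Take $\lambda_0$ small, independently of $N$ and $T$. Then $\theta'\in\mathcal W$, and $\lambda_0|p|,\lambda_0|p'|\le\frac12$ on $|\operatorname{Im}t|\le1$. The value $\theta(0)$ is irrelevant because $Z$ is stationary.

Let $e_1,\dots,e_N$ be an orthonormal basis of the orthogonal complement, in the Cameron–Martin space, of the functions vanishing to order $N$ at zero. Write $Z=\sum\xi_le_l+Z^\perp$, where $\xi$ is standard normal and independent of $Z^\perp$. Put $x=(\xi,\eta)$.

Let $s_1<\dots<s_M$ be the points of $\Lambda$ in $[-1,T+1]$. We give the estimator $\lambda$, all the times $t_k=\theta^{-1}(s_k)$, and their levels. This includes the record on $[0,T]$.

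Let $n_j$ count the $s_k$ in $[j,j+1)$. By Lemmas 2 and 7, for a large constant $K$ the event
$$\sum_kK_{s_k}+\sum_{-1\le j\le T+1}\Big(n_j^2+\max_{|s-j|\le2}(|Z'(s)|+|Z''(s)|)^4\Big)\le KT\tag{11}$$
has probability at least $0.9$. On it, $M+\sum_kZ'(s_k)^2\le CT$.

*Step 2: the Jacobian.* Assume (11). Let $D(\lambda)$ be the matrix with rows
$$\big((e_l(s_k))_{l\le N},\ (Z'(s_k)\varphi(t_k-jh))_{|j|\le N}\big).$$
We first treat $\lambda=0$, by truncating the functions of Lemma 7.

For large $C_1$, Taylor's formula shows that projecting $f_s$ onto the span of the $e_l$ changes it by at most $e^{-(K+2)T}\|f_s\|$ on $[-1,T+1]$.

For $g_s$, put $\delta=W_3-W_2$ and $l=2\lceil(K+2)T\rceil$. Let $\chi$ be the convolution of $\mathbf 1_{[-Nh/2,Nh/2]}$ with the probability density proportional to $\big(\frac{\sin(\delta t/l)}{\delta t/l}\big)^l$. For large $C_1$, we have $1-\chi\le Ce^{-l}$ on $[-1,T+1]$ and $\chi\le Ce^{-l}$ outside $[-Nh,Nh]$. Expand $g_s\chi\in PW_{W_3}$ in its sampling series with kernel $\varphi$, and keep the terms with $|j|\le N$.

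We obtain vectors $y_k$ with $|y_k|\le Ce^{K_{s_k}}$ such that $D(0)y_k$ differs from the $k$th unit vector by at most $e^{-T}$ in each entry. The Cauchy–Binet and Hadamard inequalities give $\det D(0)D(0)^\top\ge e^{-CT}$.

For complex $|\lambda|<\lambda_0$, the equation $t_k=s_k-\lambda p(t_k)$ has a holomorphic solution within distance 1 of $s_k$. Hence
$$v(\lambda)=T^{-1}\log|\det D(\lambda)D(\lambda)^\top|$$
is subharmonic. We have $v(0)\ge-C$, and $v\le C$ by Hadamard's inequality. The Poisson–Jensen formula then gives $\int_{\lambda_0/4}^{\lambda_0/2}|v|\le C$.

So there is an event $\mathcal A$, of probability at least $3/4$, on which (11) holds, $|x|\le C\sqrt T$, and $v(\lambda)\ge-C$.

At fixed times, the Jacobian of $x\mapsto(X(t_k))_k$ is $D(\lambda)$ with its second group of columns multiplied by $\lambda$. On $\mathcal A$, by Cauchy–Binet, it has an $M\times M$ submatrix $D_I$ with
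$$|\det D_I|\ge e^{-CT}.\tag{12}$$

*Step 3: the density of the crossing times.* Fix $\lambda$, $Z^\perp$ and $\beta$. Fix also $M$, the level sequence and the column set $I$. These last three have $e^{CT}$ possible values. Finally, fix the coordinates of $x$ outside $I$. Let $\mathcal A'$ be the set of $x_I$ for which $\mathcal A$ and (12) hold with these choices.

Suppose that $x_I,\tilde x_I\in\mathcal A'$ give the same times. Put $\epsilon=\|\tilde x-x\|_\infty$, $f=\tilde Z-Z$ and $d_k=\tilde s_k-s_k$. Then $\|f\|\le C\sqrt T\epsilon$ and $|d_k|\le\min(1,C\epsilon)$. Since $\tilde Z(\tilde s_k)=Z(s_k)$,
$$|f(s_k)+Z'(s_k)d_k|\le|d_k|\max_{|s-s_k|\le1}|f'(s)|+d_k^2\max_{|s-s_k|\le1}|Z''(s)| .$$
The left side is the absolute value of the $k$th entry of $D_I(\tilde x_I-x_I)$.

Form $A_x$ from $D_I$ by dividing row $k$ by $\sqrt{n_j}$, where $s_k\in[j,j+1)$. Plancherel–Pólya and (11) give $|A_x(\tilde x_I-x_I)|\le C\sqrt T\epsilon^2$. Also $|\det A_x|\ge e^{-CT}$ and $\|A_x\|_{HS}^2\le CT$, which together give $\sum\log^+(1/\varsigma_l)\le CT$. By Lemma 8, the map $x_I\mapsto\mathbf t=(t_k)$ is at most $e^{CT}$-to-one on $\mathcal A'$.

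By the implicit function theorem, $\mathcal A'$ splits into countably many pieces on which this map agrees with a $C^1$ map. Its Jacobian has absolute value $|\det D_I|/\prod|X'(t_k)|\ge e^{-CT}$. For every Borel set $E$, the area formula now gives
$$\operatorname{Leb}\{x_I\in\mathcal A':\mathbf t\in E\}\le e^{CT}\operatorname{Leb}(E).\tag{13}$$

*Step 4: the risk.* Let $\widehat\beta$ be any estimate of $\beta$. Apply (13) to the set of ordered times in $[-2,T+2]$ for which $|\widehat\beta-\beta|\le\epsilon\sqrt n$. The density of $x_I$ is at most 1. The ordered times have total volume $(T+4)^M/M!\le e^{T+4}$, and a ball of radius $\epsilon\sqrt n$ has volume at most $(C\epsilon)^n$. Integrating over $\beta$ and the other fixed variables, and summing over the discrete choices, we get
$$\mathbb P\big(\mathcal A,\ |\widehat\beta-\beta|\le\epsilon\sqrt n\big)\le e^{CT}\epsilon^n .$$
For a small fixed $\epsilon$ this tends to zero. So $|\widehat\beta-\beta|\ge c\sqrt T$ with probability at least $1/2$.

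Given $\widehat\Omega$, take $\widehat\beta_j=\lambda^{-1}\int_0^T(\widehat\Omega-1)\phi_j'$. Since $\lambda\beta_j=\int_{\mathbb R}(\Omega-1)\phi_j'$, Bessel's inequality gives
$$|\widehat\beta-\beta|\le\lambda^{-1}\|\widehat\Omega-\Omega\|_{L^2[0,T]}+o(1).$$
Hence $\liminf R_T^\Omega>0$.

Finally, suppose that $\liminf R_T^X=0$. By Lemma 1, the record determines $X$ under every stationary prior. It then determines the crossings of any larger set of levels. Choose enough levels for Theorem 1 to apply. It follows that the original record determines $\Omega$, so $R_T^\Omega\to0$ by Lemma 1. This is a contradiction. ∎

## VII. Concluding Remarks

For the model of Section II, the critical rate of level-crossing sampling is the mean Nyquist rate of the signal plus the Nyquist rate of its local bandwidth. Our theorems leave the case of equality open. The estimates in Theorem 1 are sliding-window rules obtained from a minimax argument, and we give neither a convergence rate nor an efficient algorithm. Natural extensions concern noisy crossing times and input spectra that vanish at the band edge.

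## References

[1] M. Pawlak, D. Rzepka, and M. Miśkowicz, "Nonparametric estimation of local bandwidth from level crossings sampling."

[2] J. Clark, M. Palmer, and P. Lawrence, "A transformation method for the reconstruction of functions from nonuniformly spaced samples," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, 1985.

[3] D. Wei and A. V. Oppenheim, "Sampling based on local bandwidth," in *ACSSC*, 2007.

[4] D. Rzepka, M. Pawlak, D. Kościelnik, and M. Miśkowicz, "Bandwidth estimation from multiple level-crossings of stochastic signals," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[5] J. Königs, C. Bockelmann, and A. Dekorsy, "Instantaneous bandwidth estimation from level-crossing samples via LSTM-based encoder-decoder architecture," arXiv:2405.08632.

[6] M. Clerc and S. Mallat, "Estimating deformations of stationary processes," *Ann. Statist.*, vol. 31, 2003.

[7] A. Qiu and Q. Xie, "A nonuniform-sampling theory for static multi-threshold sampling," arXiv:2609.22180.

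[8] G. Elhami, M. Pacholska, B. Béjar Haro, M. Vetterli, and A. Scholefield, "Sampling at unknown locations: Uniqueness and reconstruction under constraints," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[9] Y. Wu and S. Verdú, "Rényi information dimension: Fundamental limits of almost lossless analog compression," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[10] Y. Gutman and A. Śpiewak, "Metric mean dimension and analog compression," arXiv:1812.00458.

[11] K. Jung, "The rank theorem and $L^2$-invariants in free entropy: Global upper bounds," arXiv:1602.04726.

[12] W. Lück, *$L^2$-Invariants: Theory and Applications to Geometry and K-Theory*. Springer, 2002.

[13] W. Lück, "Twisting $L^2$-invariants with finite-dimensional representations," *J. Topol. Anal.*, vol. 10, 2018.

[14] A. Beurling and P. Malliavin, "On the closure of characters and the zeros of entire functions," *Acta Math.*, vol. 118, 1967.

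[15] R. Basu, A. Dembo, N. Feldheim, and O. Zeitouni, "Exponential concentration for zeroes of stationary Gaussian processes," arXiv:1709.06760.

[16] B. Ya. Levin, *Lectures on Entire Functions*. AMS, 1996.

[17] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[18] K. Fan, "Minimax theorems," *Proc. Nat. Acad. Sci. USA*, vol. 39, 1953.

[19] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Adv. Math.*, vol. 280, 2015.

[20] D. Aldous and R. Lyons, "Processes on unimodular random networks," *Electron. J. Probab.*, vol. 12, 2007.

[21] H. D. Helms and J. B. Thomas, "Truncation error of sampling-theorem expansions," *Proc. IRE*, vol. 50, 1962.

[22] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[23] G. Elek, "On the analytic zero divisor conjecture of Linnell," *Bull. London Math. Soc.*, vol. 35, 2003.
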